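# Scale Weight Decay, but No Further: Exact Convergence Conditions for Muon on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled weight decay shrinks the weights at each step by an amount proportional to the square of the learning rate. Its existing convergence theory assumes bounded iterates, and it works equally well for the cube of the learning rate or for no decay at all. We show that the square is an exact threshold. For Muon with exact gradients, exact orthogonalization and any fixed momentum, we characterize the nonincreasing learning-rate and decay schedules that minimize every smooth convex loss that is bounded below. It follows that a shrink term $\eta^p$ works for all nonincreasing, vanishing, nonsummable learning rates **if and only if $1<p\le2$**. For every $p>2$, some such schedule makes the loss unbounded on a smooth convex problem that has a minimizer. The sufficient condition also covers Lion and versions of Adam, Shampoo and Newton–Schulz Muon without an additive stabilizer. Finally, under nondegenerate Gaussian gradient noise with bounded Lipschitz covariance, scaled decay drives Muon's convex loss to its infimum in probability at a fixed batch size and momentum. None of the results assumes bounded iterates or square-summable learning rates.

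## 1 Introduction

Large neural networks are usually trained with decoupled weight decay [1], increasingly in combination with the Muon optimizer [2]. With learning rate $\eta_t$, decay coefficient $\lambda_t$ and update direction $U_t$, one step reads

$$W_{t+1}=(1-\eta_t\lambda_t)W_t-\eta_tU_t. \tag{1}$$

The standard choice keeps $\lambda_t$ constant. Defazio [3] and Apte [4] instead take $\lambda_t=\lambda\eta_t/\eta_{\max}$, which makes the shrink term quadratic in the learning rate. Apte calls the resulting version of Muon *Muon-SW* and reports substantial gains in language-model training.

The case for this rule has two halves. The decay should be weak enough to leave the optimization target unchanged, and strong enough to keep training stable. The first half is supported in [4] by the Robbins–Monro conditions [5]: if $\sum_t\eta_t^2<\infty$, the shrink term is a summable perturbation. The second half is left unproved, because the theorems for Muon assume bounded iterates. Moreover, the summability argument only becomes easier when the decay is made weaker or removed, so it cannot say why the exponent should be two. We therefore ask:

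> *How much weight decay does Muon need in order to converge, and is there anything special about the square of the learning rate?*

We give a complete answer for smooth convex losses and nonincreasing schedules. It depends on one sequence, the *reach* $R_t$, defined by

$$R_0=0,\qquad R_{t+1}=(1-\eta_t\lambda_t)R_t+\eta_t. \tag{2}$$

This is the largest spectral norm that Muon can attain in $t$ steps from the origin. Our contributions are as follows.

- **An exact criterion.** With exact gradients, exact orthogonalization and any fixed momentum, Muon minimizes every smooth convex loss that is bounded below if and only if $R_t\to\infty$ and $\sup_t\eta_tR_t<\infty$ (Theorem 3.3). If only the second condition fails, the loss is unbounded on some problem over $5\times8$ matrices that has a minimizer (Theorem 3.1).

- **The square law is the threshold.** In the same setting, a nondecreasing decay law $\lambda_t=\lambda(\eta_t)$ works for every nonincreasing, vanishing, nonsummable learning rate exactly when $\lambda(\eta)\to0$ and $\liminf\lambda(\eta)/\eta>0$ as $\eta\to0$ (Corollary 3.4). Up to a constant factor, scaled weight decay is the weakest law with this guarantee.

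- **Other optimizers.** The same two conditions suffice, with exact or sufficiently accurate gradients, for a class of normalized optimizers (Theorem 3.2). The class contains Lion and stabilizer-free versions of Adam, Shampoo and Newton–Schulz Muon.

- **Persistent noise.** Under Gaussian noise with Lipschitz, uniformly bounded and uniformly nondegenerate covariance, the convex loss of exactly orthogonalized Muon-SW converges to its infimum in probability (Theorem 4.1). The batch size and momentum stay fixed, and the learning rate can be any nonincreasing, vanishing, nonsummable sequence.

Gradient descent minimizes smooth convex losses under all these learning rates with no decay at all. For Muon, weight decay has a further role: it can replace the second Robbins–Monro condition.

## 2 Decay Schedules and Their Reach

We write $\|\cdot\|$ for the Frobenius or Euclidean norm. Let $\mathcal C$ be the class of convex functions $f:\mathbb R^{m\times n}\to\mathbb R$, of any size, that are bounded below and have an $L$-Lipschitz gradient for some $L$. A minimizer need not exist. Put

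$$\Delta(W)=f(W)-\inf f,\qquad \Delta_t=\Delta(W_t),\qquad g_t=\nabla f(W_t).$$

The initialization $W_0$ is deterministic, and the optimizer observes $G_t=g_t+\xi_t$. *Muon* is iteration (1) with

$$M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad M_{-1}=0,\qquad U_t=\operatorname{polar}(M_t),$$

where $\beta\in[0,1)$ is fixed. The polar factor replaces every nonzero singular value by one.

A *schedule* is a pair of nonincreasing sequences $\eta_t>0$ and $\lambda_t\ge0$ with $\eta_0\lambda_0<1$. We abbreviate $\varphi_t=\eta_t\lambda_t$ and $r_t=1+R_t$. The letter $C$ denotes constants that do not depend on time.

**Lemma 2.1.** *Every schedule has the following properties.*

*(a) $\lambda_tR_t<1$ and $0<R_{t+1}-R_t\le\eta_t$.*

*(b) $R_t\to\infty$ if and only if $\sum_t\eta_t=\infty$ and $\lambda_t\to0$.*

*(c) If $\|U_t\|\le K$ for all $t$, then $\|W_t\|\le\|W_0\|+KR_t$ and $\|W_{t+1}-W_t\|\le C\eta_t$.*

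*Proof.* We have $1-\lambda_{t+1}R_{t+1}\ge1-\lambda_tR_{t+1}=(1-\varphi_t)(1-\lambda_tR_t)$ and $R_{t+1}-R_t=\eta_t(1-\lambda_tR_t)$. Induction gives (a). The bound $R_t\le\min\{\sum_{s<t}\eta_s,\,1/\lambda_t\}$ gives one direction of (b). Conversely, if $R_t$ is bounded and $\lambda_t\to0$, the increments of $R_t$ are eventually at least $\eta_t/2$, so $\sum_t\eta_t<\infty$. Part (c) follows from (1) by induction and (a). ∎

Our criterion is

$$R_t\to\infty\qquad\text{and}\qquad\sup_t\eta_tR_t<\infty. \tag{R}$$

A heuristic explains the product. A normalized step can lose about $L\eta^2$ to curvature. At distance $R$ from a minimizer, convexity guarantees a gain of only about $\eta\Delta/R$. These balance at $\Delta\approx L\eta R$, and scaled decay keeps $\eta R\le\eta_{\max}/\lambda$. Two things must be proved: that Muon can actually climb when $\eta R$ is large, and that the apparent error floor disappears when $\eta R$ is merely bounded.

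## 3 Convergence Theory

### 3.1 Too little weight decay makes the loss unbounded

**Theorem 3.1.** *Fix $\beta\in[0,1)$ and a schedule with $R_t\to\infty$ and $\sup_t\eta_tR_t=\infty$. There exist $f\in\mathcal C$ on $\mathbb R^{5\times8}$, minimized at the origin, and an initialization, which can be taken arbitrarily close to the origin, such that Muon with exact gradients satisfies*

$$\limsup_{t\to\infty}f(W_t)=\infty.$$

The proof is in Appendix A. Three coordinates take turns having a positive gradient. Each moves down once and up twice per cycle, so their mean drifts uphill. The slope must be of order $\eta$ for the loss to stay smooth, and the climb can cover a distance of order $R$. One climb therefore adds a loss of order $\eta R$. We fit infinitely many climbs into one convex function, cancelling the momentum exactly after each.

### 3.2 Convergence of normalized optimizers

The positive result uses little about Muon. Let $(a_k)_{k\ge0}$ and $(b_k)_{k\ge0}$ be probability weights with geometrically decaying tails. With $G_s=0$ for $s<0$, put

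$$N_t=\sum_ka_kG_{t-k},\qquad v_t=\sum_kb_k\|G_{t-k}\|^2.$$

We call an optimizer *normalized* if, for some such weights and constants $K,c>0$,

$$\|U_t\|\le K\qquad\text{and}\qquad\sqrt{v_t}\,\langle N_t,U_t\rangle\ge c\|N_t\|^2\qquad\text{for all }t. \tag{3}$$

Appendix B.3 verifies (3) for Muon, including Nesterov momentum and Newton–Schulz orthogonalization, and for Lion. It also does so for Adam and exponentially averaged Shampoo when $\beta_1^2<\beta_2$. Throughout, the additive stabilizer in denominators is set to zero.

**Theorem 3.2.** *Let $f\in\mathcal C$ and let the schedule satisfy (R). If $\mathbb E\|\xi_t\|^2=O(r_t^{-2})$, every normalized optimizer satisfies $f(W_t)\to\inf f$ in probability. In particular, with exact gradients and a deterministic optimizer, $f(W_t)\to\inf f$.*

The proof is in Appendix B. The error floor is removed by a property of finite dimensions. If the iterates escape to infinity with bounded loss, they approach directions along which $f$ does not increase. The gradient is then much larger than the estimate $\Delta/R$ suggests.

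Boundedness of the weights cannot be used here, because it can fail. On $f(w)=\min(w,0)^2$ with $w_0<0$ and $\beta>0$, the momentum stays negative forever. Under (R) the weight then tends to infinity, even for Muon-SW.

### 3.3 The exact criterion and the square law

Call a schedule *convergent* if Muon with exact gradients satisfies $f(W_t)\to\inf f$ for every $f\in\mathcal C$ and every $W_0$.

**Theorem 3.3.** *For every $\beta\in[0,1)$, a schedule is convergent if and only if it satisfies (R).*

*Proof.* Sufficiency is Theorem 3.2. If $R_t$ is bounded, take $f(w)=(w-w^\star)^2$ with $w^\star>\sup_tR_t$ and $w_0=0$. The iterates stay away from $w^\star$. The remaining case is Theorem 3.1. ∎

**Corollary 3.4.** *Let $\lambda(\eta)\ge0$ be nondecreasing in $\eta$. The following are equivalent.*

*(i) Every schedule with $\lambda_t=\lambda(\eta_t)$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$ is convergent.*

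*(ii) As $\eta\downarrow0$, we have $\lambda(\eta)\to0$ and $\liminf\lambda(\eta)/\eta>0$.*

*In particular, the shrink term $\varphi_t=q\eta_t^p$, with $q>0$ and $p\ge1$, has property (i) exactly when $1<p\le2$.*

*Proof.* Under (ii), Lemma 2.1 gives $R_t\to\infty$ and $\eta_tR_t\le\eta_t/\lambda_t=O(1)$. If $\lambda(\eta)\not\to0$, the reach is bounded, so (i) fails.

Suppose finally that $\liminf\lambda(\eta)/\eta=0$. Choose $\eta^{(k)}\downarrow0$ with $\lambda(\eta^{(k)})\le\eta^{(k)}/(2k)$. While the rate is held at $\eta^{(k)}$, the reach tends to $1/\lambda(\eta^{(k)})\in(0,\infty]$. Hold it there for at least $1/\eta^{(k)}$ steps and until $\eta^{(k)}R_t\ge k$, then move to $\eta^{(k+1)}$. This schedule violates (R). ∎

Failure does not require an unusual schedule.

**Corollary 3.5.** *(i) Without weight decay, a schedule is convergent if and only if $\sum_t\eta_t=\infty$ and $\eta_t=O(t^{-1/2})$.*

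*(ii) A schedule with $\eta_t=\eta_0(1+t)^{-a}$ and $\varphi_t=q\eta_t^p$, where $0<a\le1$, $q>0$ and $p>1$, is convergent if and only if $p\le2$ or $a\ge1/2$.*

*Proof.* Without decay, $R_t=\sum_{s<t}\eta_s\ge t\eta_t$, which gives (i). In (ii), sufficiency follows from $R_t\le\min\{\sum_{s<t}\eta_s,\,1/\lambda_t\}$. For necessity, note that either $R_t\ge1/(2\lambda_t)$, or every increment of the reach on $[t/2,t)$ is at least $\eta_t/2$, or $R_t\ge1/(2\lambda_{\lceil t/2\rceil})$. Hence $\eta_tR_t$ is at least a constant times $\min\{t^{a(p-2)},\,t^{1-2a}\}$. This diverges when $p>2$ and $a<1/2$. ∎

## 4 Loss and Weight Norms at a Fixed Batch Size

Theorem 3.2 requires the noise to vanish. We now let it persist and model it as Gaussian, with a covariance that may depend on the weights. Conditionally on the past, assume

$$\xi_t\sim\mathcal N(0,\Sigma(W_t)),\qquad\sigma_-^2I\preceq\Sigma(W)\preceq\sigma_+^2I, \tag{4}$$

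where $\sigma_->0$ and $\Sigma$ is Lipschitz. The covariance acts on vectorized matrices and need not be isotropic.

**Theorem 4.1.** *Let $f\in\mathcal C$, assume (4), and fix $\beta\in[0,1)$. Suppose the schedule satisfies $\sum_t\eta_t=\infty$ and $q\eta_t\le\lambda_t\to0$ for some $q>0$. Then Muon satisfies*

$$f(W_t)\to\inf f\ \text{ in probability},\qquad\sup_t\mathbb E\Delta_t<\infty,\qquad\mathbb E\|W_t\|^2\le Cr_t.$$

Muon-SW is the case $\lambda_t=q\eta_t$ with $q=\lambda/\eta_{\max}$. The proof is in Appendix C.

Noise changes the mechanism. Near a minimizer the mean update is proportional to the gradient, so the expected gain is of order $\eta\|g\|^2$ instead of $\eta\|g\|$. The weights, however, grow at most like $\sqrt{R_t}$ instead of $R_t$. These two changes cancel, and the square law again suffices. We do not claim that it is necessary in this noise model.

## 5 Related Work

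The closest work is Apte [4]. It proves that constant decay can miss the minimizer, which is the obstruction behind the first half of (R). For Muon-SW it proves averaged stationarity up to a noise floor, and convergence along a subsequence for deterministic convex problems. Both results assume bounded iterates and $\sum_t\eta_t^2<\infty$. In the convex case, we remove these assumptions, obtain convergence of the whole loss sequence, and prove a converse. Theorem 3.2 also establishes a convex version of the extension to other optimizers that is proposed there. The square law itself originates in steady-state calculations of the weight norm [3, 6, 7], which do not address convergence of the loss.

Constant decay turns a normalized method into a constrained one [8, 9]. Kovalev [10] uses this to obtain rates on star-convex problems, with the decay chosen according to the size of a minimizer. Li and Tan [11] prove last-iterate stationarity of Newton–Schulz Muon without decay on nonconvex losses. Their stochastic theorem allows general bounded-variance noise, but uses square-summable rates and momentum tending to one.

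Earlier counterexamples use nonsmooth losses [12, 13, 14] or losses that change from step to step [15, 16]. The idea of a three-step cycle in which two small gradients outvote one large gradient goes back to Reddi et al. [15]. Our example is a single smooth convex loss with exact gradients, and it exists for every schedule on the wrong side of the threshold.

Several tools are borrowed. Lemma B.1 is a recession-direction argument in the manner of [17, §8]; see also [18] on convex minimization at infinity. Lemma C.2 follows the Poisson-equation method of stochastic approximation [19]. The benefit of symmetric noise for sign methods appears in [20], and Xie [21] analyzes the mean polar update under isotropic Gaussian noise.

## 6 Conclusion and Future Work

On smooth convex losses, (R) is the exact replacement for the Robbins–Monro conditions for deterministic Muon with nonincreasing schedules. A decay law that is to work for all vanishing, nonsummable learning rates must have a shrink term of smaller order than $\eta$, and of at least the order of $\eta^2$. Scaled weight decay lies on the latter boundary.

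These results are asymptotic and worst-case. They do not quantify the empirical speed-up, much of which may depend on tuning [22]. The counterexample uses very small singular values of the momentum, so necessity is proved only for the exact polar factor. Extending it to Newton–Schulz Muon and Adam, and finding the corresponding criterion for nonconvex losses, remain open.

---

# Technical Appendices

Appendix A constructs the counterexample. Appendix B treats normalized optimizers, and Appendix C treats Gaussian noise.

## A Divergence below the Threshold

We prove Theorem 3.1. The notation introduced here is local to this appendix. Since the polar factor is scale invariant, we use the buffer $M_t=\beta M_{t-1}+G_t$.

The loss depends on eight entries of a $5\times8$ matrix, all in different columns. The first three rows hold pairs $z^0,z^1,z^2\in\mathbb R^2$, whose first components form a vector $x=(x^0,x^1,x^2)$. The last two rows hold scalars $y$ and $u$. The rows of the momentum have disjoint supports, so the polar factor normalizes each nonzero row separately.

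### A.1 Steering the iterates

Let $F(x,y)\ge0$ be smooth and convex, with $F(0,0)=0$ and $\partial_yF\le0$. Controls $\sigma_t\in[-1,1]^3$ generate sequences

$$x_{t+1}=(1-\varphi_t)x_t-\eta_t\sigma_t,\qquad\mu_t=\beta\mu_{t-1}+\nabla_xF(x_t,R_t),$$

from $x_0=0$ and $\mu_{-1}=0$. Call the controls *admissible* if $\sigma_t^i=\operatorname{sign}\mu_t^i$ whenever $\mu_t^i\ne0$. Thus a coordinate may move freely when it carries no momentum from $F$.

We use the following interpolation theorem ([23] for finite families, [24] for arbitrary ones). If points $w_i$, values $\Phi_i$ and vectors $p_i$ satisfy

$$\Phi_j-\Phi_i-\langle p_i,w_j-w_i\rangle\ge\tfrac1{2L}\|p_j-p_i\|^2\qquad\text{for all }i,j, \tag{5}$$

then there is a convex function $\Phi$ with $L$-Lipschitz gradient such that $\Phi(w_i)=\Phi_i$ and $\nabla\Phi(w_i)=p_i$.

**Lemma A.1.** *Let the controls be admissible. For all but countably many $u_0$, there is a smooth convex $\Phi(u,z,y)\ge0$ with $\Phi(0)=0$ such that Muon on $F+\Phi$, started at $(u,z,y)=(u_0,0,0)$, has $x=x_t$ and $y=R_t$ at every time $t$.*

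*Proof.* Put $S_t^i=\big(\sigma_t^i,\sqrt{1-(\sigma_t^i)^2}\big)$ and define $z_{t+1}=(1-\varphi_t)z_t-\eta_tS_t$ with $z_0=0$. Then $\|z_t\|\le2R_t$.

Let $u_t$ be the scalar Muon trajectory on $u^2/2$. The difference $u_t-u_0\prod_{s<t}(1-\varphi_s)$ lies in a finite set independent of $u_0$. So for all but countably many $u_0$, every $u_t$ is nonzero.

Let $d_t=R_{t+1}-R_t>0$. Recursively choose a decreasing sequence $\rho_t>0$ with

$$\rho_t\le\frac{d_t}{16},\qquad\rho_tR_{t+1}\le\frac14\min_{s<t}\rho_sd_s,\qquad\rho_tR_{t+1}+\rho_t^2\le\frac{u_t^2}4.$$

Set

$$\tau_t=\frac{\rho_td_t}{16R_{t+1}},\qquad\delta_t=\frac{\min(\tau_t,\tau_{t+1})}4,\qquad\zeta_t=\delta_tS_t-\beta\delta_{t-1}S_{t-1},$$

with $\delta_{-1}=0$. Then $\|\zeta_t\|\le\tau_t\le\rho_t$. We interpolate the data

$$w_t=(u_t,z_t,R_t),\qquad\Phi_t=\tfrac12(u_t^2+\rho_td_t),\qquad p_t=(u_t,\zeta_t,-\rho_t),$$

together with value and gradient zero at the origin.

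We check (5) with $L=2$. For two times $s\ne t$, the $u$-components satisfy the inequality on their own. With $j=\min(s,t)$, the other components contribute at most $4\rho_j^2\le\rho_jd_j/4$ to the right side. Their contribution to the left side is

$$B=\tfrac12\rho_sd_s-\tfrac12\rho_td_t+\rho_t(R_s-R_t)-\langle\zeta_t,z_s-z_t\rangle.$$

- If $s>t$, then $d_t/R_{t+1}\le(R_s-R_t)/R_s$. The inner product is therefore at most $4\tau_tR_s\le\rho_t(R_s-R_t)/4$ in absolute value. Hence $B\ge\rho_td_t/4$.
- If $s<t$, the inner product is at most $\rho_td_t/4$ in absolute value. Hence $B\ge\rho_sd_s/2-\rho_tR_{t+1}\ge\rho_sd_s/4$.

For pairs involving the origin, both $\Phi_t$ and $\langle p_t,w_t\rangle-\Phi_t$ are at least

$$\tfrac12u_t^2-\rho_tR_{t+1}\ge\tfrac14u_t^2+\rho_t^2\ge\tfrac14\|p_t\|^2.$$

This proves (5). The interpolant is nonnegative because its value and gradient vanish at the origin.

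By induction, Muon on $F+\Phi$ visits the points $w_t$. Indeed, its momentum in the row of $z^i$ is $(\mu_t^i,0)+\delta_tS_t^i$, which by admissibility is a positive multiple of $S_t^i$. Its momentum in $y$ is negative, and its momentum in $u$ is that of the scalar trajectory. ∎

### A.2 One excursion

Write $\alpha=1-\beta$, and let $c_0>0$ be a sufficiently small absolute constant.

**Lemma A.2.** *Assume the hypotheses of Theorem 3.1. Let $0<\kappa\le c_0\alpha$ and $\ell,N>0$, and put $\nu=\alpha\kappa/200$. There exist times $N\le t_0<t_1$, controls on $[t_0,t_1)$, and a convex $F\ge0$ with $\ell$-Lipschitz gradient and $\partial_yF\le0$, such that:*

*(i) starting from $x_{t_0}=\mu_{t_0-1}=0$, the controls are admissible and end with $x_{t_1}=\mu_{t_1-1}=0$;*

*(ii) $\|x_t\|_\infty\le\kappa R_t$ throughout, and $F(x_t,R_t)\ge N$ at some time;*

*(iii) $F(x,y)=0$ whenever $y\ge0$ and $2\|x\|_\infty\le\nu y+N$.*

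*Proof.* All constants in $O(\cdot)$ are absolute.

**Step 1: a window of nearly constant learning rate.** For a large $\Lambda$, let $T$ be the first time with $\eta_TR_T\ge\Lambda$. Put $\eta=\eta_T$ and $Y=R_T$. Both $Y$ and $Y/\eta$ tend to infinity with $\Lambda$.

Let $t_0$ be the first time with $R_t\ge(1-\kappa)Y$. For large $\Lambda$ we have $t_0\ge N$. On $[t_0,T]$, the choice of $T$ gives $\eta_tR_t\le\eta Y$. With Lemma 2.1(a), this yields

$$\eta\le\eta_t\le\frac\eta{1-\kappa},\qquad\varphi_t\le\frac{\eta_t}{R_t}\le\frac{2\eta}Y.$$

The reach grows by at most $2\eta$ per step on this window, and $R_{t_0}\le(1-\kappa)Y+\eta_0$. Thus $T-t_0\ge\kappa Y/(3\eta)$ for large $\Lambda$.

Put $J=\lfloor\kappa Y/(40\eta)\rfloor$. We use at most $12J\le T-t_0$ steps, and relabel time so that $t_0=0$. Over these steps, any controls give

$$\|x_t\|_\infty\le\kappa R_t,\qquad\sum_t\varphi_t\le\kappa,\qquad\varphi_t\|x_t\|_\infty=O(\kappa\eta).$$

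**Step 2: the path.** Index the basis vectors $\mathbf e_i$ of $\mathbb R^3$ modulo three. Let $\mathbf d_t=\mathbf e_t-\mathbf e_{t-1}$, and let $h_t$ be the mean of the coordinates of $x_t$. Use the first step to reach $x_1=\frac23\eta_1\mathbf d_1$.

*Climb.* For $1\le t<6J$, take $\sigma_t=2\mathbf e_t-\mathbf 1$. Since $-\sigma_t=\frac13\mathbf 1+\frac23(\mathbf d_{t+1}-\mathbf d_t)$, the error $E_t=x_t-h_t\mathbf 1-\frac23\eta_t\mathbf d_t$ satisfies $E_1=0$ and

$$E_{t+1}=(1-\varphi_t)E_t-\tfrac23\varphi_t\eta_t\mathbf d_t+\tfrac23(\eta_t-\eta_{t+1})\mathbf d_{t+1}.$$

Monotonicity of $\eta_t$ and Step 1 give $\|E_t\|=O(\kappa\eta)$. Hence during the climb, including its endpoint $6J$,

$$x_t=h_t\mathbf 1+\tfrac23\eta\,\mathbf d_t+O(\kappa\eta), \tag{6}$$

and each step increases $h_t$ by $\eta/3+O(\kappa\eta)$.

*Turn.* At $t=6J$, choose $\sigma_t=\big(1,\ \frac13+O(\kappa),\ -\frac13+O(\kappa)\big)$ so that the three coordinates of $x_{t+1}$ are equal. This is possible by (6).

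*Descent.* For $6J<t<9J$, take $\sigma_t=\mathbf 1$. Each step decreases $h_t$ by $\eta+O(\kappa\eta)$, so $h_{9J}=-J\eta(1+O(\kappa))+O(\eta)$.

*Return.* From time $9J$, take $\sigma_t=-\mathbf 1$, shortening the last step so as to land at zero. This happens at a time $t_1\le11J$.

**Step 3: the upper wall.** Define

$$H(x)=\max\Big\{\max_i\,(x^i-\beta x^{i-1}),\ \ \tfrac\alpha3\langle\mathbf 1,x\rangle+\tfrac\eta3\Big\}.$$

At the points (6), the piece $i=t$ has value $\alpha h_t+\frac23(1+\beta)\eta+O(\kappa\eta)$ and exceeds the other three pieces by at least $\eta/4$. On the line $\mathbb R\mathbf 1$, the last piece exceeds the others by $\eta/3$.

Convolve $H$ with a fixed smooth symmetric probability kernel, scaled to have support radius $\eta/100$. The result $\widetilde H$ is convex and agrees with $H$ in value and gradient along the path. It satisfies

$$\|\nabla\widetilde H\|\le2,\qquad\|\nabla^2\widetilde H\|=O(1/\eta),\qquad\widetilde H(x)\le2\|x\|_\infty+\eta.$$

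Put $\tau=\alpha\eta/4$. Let $\operatorname{hub}$ be the function that vanishes on $(-\infty,0]$ and has derivative $\min(1,s/\tau)$ at $s>0$. Write $A_t=\widetilde H(x_t)-\nu R_t$ and define, for some $\varepsilon>0$,

$$F^+(x,y)=\varepsilon\operatorname{hub}\big(\widetilde H(x)-\nu y-b^+\big),\qquad b^+=A_{3J}.$$

During the climb, $A_{t+1}-A_t=\alpha\eta/3+O(\kappa\eta)\ge\tau$, because $\kappa\le c_0\alpha$. Since $h_{3J}=J\eta(1+O(\kappa))+O(\eta)$ and $\nu Y\le\alpha(J+1)\eta/5$, we also have $b^+\ge\alpha J\eta/2$ for large $\Lambda$. Therefore $\nabla_xF^+$ along the path equals

- $0$ for $t\le3J$ and for $t\ge9J$;
- $\varepsilon(\mathbf e_t-\beta\mathbf e_{t-1})$ for $3J<t\le6J$;
- a multiple of $\mathbf 1$ with coefficient in $[0,\varepsilon\alpha/3]$ for $6J<t<9J$.

The momentum generated by these gradients telescopes:

$$\mu_t=\varepsilon\big(\mathbf e_t-\beta^{t-3J}\mathbf e_0\big),\qquad3J<t\le6J.$$

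Its coordinate $t$ is positive and its other coordinates are nonpositive, so the climb is admissible. At $t=6J$ it is a positive multiple of $\mathbf e_0$, so the turn is admissible. During the descent it has nonnegative entries and $\|\mu_t\|_1\le\varepsilon$, so the descent is admissible.

**Step 4: cancelling the momentum.** Write $\beta\mu_{9J-1}=\varepsilon'\pi$, where $0\le\varepsilon'\le\varepsilon$ and $\pi$ is a probability vector. Put $B_t=-\langle\pi,x_t\rangle-\nu R_t$ and

$$F^-(x,y)=\varepsilon'\operatorname{hub}\big(-\langle\pi,x\rangle-\nu y-b^-\big),\qquad b^-=B_{9J}-\tau.$$

As above, $b^-\ge\alpha J\eta/2$ for large $\Lambda$. For $t\le6J$ we have $B_t\le\eta\le b^-$. Each step of the descent increases $B_t$ by at least $\tau$. The return decreases it, by at least $\tau$ in the first step.

Thus $\nabla_xF^-$ vanishes along the path except at $t=9J$, where it equals $-\beta\mu_{9J-1}$. For $F=F^++F^-$, the earlier momenta are unchanged and $\mu_t=0$ for $t\ge9J$. This proves (i).

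**Step 5: constants.** The function $F$ is convex, nonnegative and nonincreasing in $y$. Its gradient is $O(\varepsilon/(\alpha\eta))$-Lipschitz. It is therefore $\ell$-Lipschitz if $\varepsilon=c_1\ell\alpha\eta$, for a small absolute $c_1>0$. At the top of the climb,

$$F(x_{6J},R_{6J})\ge2J\tau\varepsilon=\tfrac12c_1\ell\alpha^2J\eta^2\ge\tfrac1{160}c_1\ell\alpha^2\kappa\Lambda.$$

For large $\Lambda$ this exceeds $N$, which proves (ii). Also $b^\pm\ge\alpha J\eta/2\ge N+\eta$ for large $\Lambda$, which proves (iii). ∎

### A.3 Proof of Theorem 3.1

Apply Lemma A.2 for $k=1,2,\dots$ with

$$\ell_k=2^{-k},\qquad\kappa_1=c_0\alpha,\qquad\kappa_{k+1}=\nu_k/2.$$

Choose $N_k\ge k$ larger than both the ending time of the previous excursion and twice the reach at that time. Use zero controls outside the excursions, so that $x_t=0$ there.

By (iii), $F_k$ vanishes at every point of the path outside its own excursion. Earlier points have $2\|x_t\|_\infty\le N_k$, and later points have $2\|x_t\|_\infty\le\nu_kR_t$. Since $F_k\ge0$, its gradient also vanishes at these points, and at the origin.

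Consequently $F=\sum_kF_k$ converges to a convex function with $1$-Lipschitz gradient, for which the whole control sequence is admissible. Lemma A.1 gives a loss $f=F+\Phi\in\mathcal C$ with $f\ge f(0)=0$, and we may take $u_0$ arbitrarily small. Its Muon trajectory satisfies $f(W_t)\ge F(x_t,R_t)\ge k$ at some time in the $k$-th excursion. ∎

## B Convergence of Normalized Optimizers

### B.1 Common estimates

Assume (R) and $\|U_t\|\le K$, and put $\gamma_t=\eta_t/r_t$. Since $r_t\le r_{t-k}+k\eta_0$, for $0\le k\le t$ we have

$$\frac1{r_{t-k}}+\eta_{t-k}\le\frac{C(1+k)}{r_t}. \tag{7}$$

Lemma 2.1 and (R) give $\varphi_t+\eta_t^2\le C\gamma_t$ and $\gamma_t\to0$. Moreover, $\sum_t\gamma_t\ge\sum_t\log(r_{t+1}/r_t)=\infty$.

Convexity gives $-\langle g_t,W_t\rangle\le\Delta(0)-\Delta_t$. Smoothness and Lemma 2.1(c) then yield

$$\Delta_{t+1}\le(1-\varphi_t)\Delta_t-\eta_t\langle g_t,U_t\rangle+\varphi_t\Delta(0)+C\eta_t^2, \tag{8}$$

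and in particular

$$\Delta_{t+1}-\Delta_t\le-\eta_t\langle g_t,U_t\rangle+C\gamma_t. \tag{9}$$

**Lemma B.1.** *For $f\in\mathcal C$ and $\delta,A>0$, the following holds for all sufficiently large $\rho$: if $\|W\|\le A\rho$ and $\rho\|\nabla f(W)\|\le A$, then $\Delta(W)<\delta$.*

*Proof.* Otherwise there are $\rho_j\to\infty$ and points $X_j$ that satisfy both bounds and have $\Delta(X_j)\ge\delta$. Convexity gives $f(X_j)\le f(0)+A^2$. Pass to a subsequence with $X_j/\rho_j\to V$.

For any $Z$ and $s\ge0$, the point $Z+sV$ is the limit of $(1-s/\rho_j)Z+(s/\rho_j)X_j$. Hence $f(Z+sV)\le f(Z)$. Applying convexity at $X_j$ now gives

$$f(X_j)\le f(Z+\rho_jV)+\langle\nabla f(X_j),X_j-Z-\rho_jV\rangle\le f(Z)+A\Big\|\frac{X_j-Z}{\rho_j}-V\Big\|.$$

The last term tends to zero. Choosing $Z$ with $\Delta(Z)<\delta$ gives a contradiction. ∎

Let $\chi(s)=s/(1+s)$. By concavity and $0<\chi'\le1$, inequality (9) implies

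$$\chi(\Delta_{t+1})-\chi(\Delta_t)\le-\eta_t\chi'(\Delta_t)\langle g_t,U_t\rangle+C\gamma_t. \tag{10}$$

**Lemma B.2.** *Suppose $\sup_t\mathbb E\Delta_t<\infty$, and suppose random variables $Q_t\ge0$ satisfy*

*(i) $\mathbb P(\Delta_t\ge\delta,\ Q_t\le A)\to0$ for all $\delta,A>0$;*

*(ii) $\mathbb E\chi(\Delta_{t+1})\le\mathbb E\chi(\Delta_t)-\gamma_t\big(\mathbb E[\chi'(\Delta_t)Q_t]-C_0\big)$ for a constant $C_0\ge0$.*

*Then $\Delta_t\to0$ in probability.*

*Proof.* Put $m_t=\mathbb E\chi(\Delta_t)$ and fix $\delta>0$. Choose $B$ with $\mathbb P(\Delta_t>B)\le\delta/2$ for all $t$. Then choose $A$ with $A\chi'(B)\delta\ge C_0+1$.

If $m_t\ge3\delta$, then $\mathbb P(\Delta_t\ge\delta)\ge2\delta$. For large $t$, condition (i) then gives $\mathbb P(\delta\le\Delta_t\le B,\ Q_t>A)\ge\delta$, and (ii) gives $m_{t+1}\le m_t-\gamma_t$. In every case $m_{t+1}\le m_t+C_0\gamma_t$. Since $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$, it follows that $\limsup_tm_t\le3\delta$. ∎

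### B.2 Proof of Theorem 3.2

Let $D_{t,k}=\|G_{t-k}-g_t\|$. We claim that

$$\|D_{t,k}\|_{L^2}\le\frac{C(1+k)^2}{r_t}.$$

For $k\le t$, this follows from $D_{t,k}\le\|\xi_{t-k}\|+Ck\eta_{t-k}$ and (7). For $k>t$, it holds because $D_{t,k}=\|g_t\|$ and $r_t$ are both at most $C(1+t)$.

The triangle inequality gives

$$\|N_t-g_t\|\le\sum_ka_kD_{t,k},\qquad\big|\sqrt{v_t}-\|g_t\|\big|\le\Big(\sum_kb_kD_{t,k}^2\Big)^{1/2}.$$

Because the weights have geometric tails, both right sides have expectation at most $C/r_t$.

Condition (3) implies $\langle N_t,U_t\rangle\ge c(2\|N_t\|-\sqrt{v_t})$. This is also true when $v_t=0$, since then $N_t=0$. Therefore

$$\langle g_t,U_t\rangle\ge c\|g_t\|-E_t,\qquad E_t\ge0,\qquad\mathbb EE_t\le C/r_t.$$

Set $Q_t=cr_t\|g_t\|$. By (9),

$$\mathbb E\Delta_{t+1}\le\mathbb E\Delta_t-\gamma_t(\mathbb EQ_t-C).$$

Convexity and Lemma 2.1(c) give $\Delta_t\le\Delta(0)+CQ_t$. So $\mathbb E\Delta_t$ decreases whenever it exceeds a fixed constant, and otherwise increases by at most $C\gamma_0$. It is therefore bounded.

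Condition (i) of Lemma B.2 follows from Lemma B.1 with $\rho=r_t$. Condition (ii) follows from (10). ∎

### B.3 Examples of normalized optimizers

*Muon and Lion.* Ordinary momentum, Nesterov momentum and Lion's interpolated momentum all have the form $N_t$, up to a positive factor. Take $b_k=a_k$, so that $\|N_t\|\le\sqrt{v_t}$. It then suffices that $U_t$ is bounded and $\langle N_t,U_t\rangle\ge c\|N_t\|$. This holds for the polar factor and for the entrywise sign.

It also holds for any fixed number of Newton–Schulz steps applied to $N_t/\|N_t\|$, with output zero when $N_t=0$; compare [11]. The usual polynomial is $s(3.4445-4.7750s^2+2.0315s^4)$, whose second factor is always positive. Its iterates therefore multiply singular values in $[0,1]$ by factors between two positive constants.

*Adam.* Take $a_k=(1-\beta_1)\beta_1^k$ and $b_k=(1-\beta_2)\beta_2^k$. If $\beta_1^2<\beta_2$, Cauchy–Schwarz gives $(N_t)_{ij}^2\le CV_{ij}$, where $V_{ij}=\sum_kb_k(G_{t-k})_{ij}^2\le v_t$. Hence $(U_t)_{ij}=(N_t)_{ij}/\sqrt{V_{ij}}$ satisfies (3), with the convention $0/0=0$. Bias correction changes only the constants.

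*Shampoo.* With the same weights, let $A=\sum_kb_kG_{t-k}G_{t-k}^\top$ and $B=\sum_kb_kG_{t-k}^\top G_{t-k}$. Let $U_t=A^{-1/4}N_tB^{-1/4}$, using pseudoinverses. In the eigenbases of $A$ and $B$, we have $(N_t)_{ij}^2\le C\min(A_{ii},B_{jj})$ and $A_{ii},B_{jj}\le v_t$. These bounds give (3).

## C Convergence under Gaussian Noise

We prove Theorem 4.1. Its hypotheses imply $R_t\to\infty$ and $\eta_tR_t\le1/q$, so Appendix B.1 applies.

### C.1 The mean update

Let $Z$ be a standard Gaussian matrix, and put $s_k^2=(1-\beta)^2\sum_{j=0}^k\beta^{2j}$ for $0\le k\le\infty$. Define

$$P_k(X,\Sigma)=\mathbb E\operatorname{polar}(X+s_k\Sigma^{1/2}Z),\qquad P=P_\infty.$$

Here $\Sigma$ ranges over the compact convex set in (4), and $1-\beta\le s_k\le1$. Differentiating the Gaussian density shows that $P_k$ and its first two derivatives in $(X,\Sigma)$ are bounded uniformly in $k$, $X$ and $\Sigma$. Put $\omega(g)=\min(\|g\|,\|g\|^2)$.

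**Lemma C.1.** *There are $c,C>0$ such that $\langle g,P(g,\Sigma)\rangle\ge c\,\omega(g)$ and $\|P(g,\Sigma)\|\le C\sqrt{\omega(g)}$.*

*Proof.* The polar factor is almost everywhere the gradient of the nuclear norm. Hence $P(\cdot,\Sigma)$ is the gradient of the smooth, even, convex function $\psi(g)=\mathbb E\|g+s_\infty\Sigma^{1/2}Z\|_*$. In particular $P(0,\Sigma)=0$, so $\|P(g,\Sigma)\|\le C\min(1,\|g\|)$. This gives the second bound.

For $V\ne0$, the distributional derivative $\partial_V^2\|\cdot\|_*$ is a nonnegative measure. It is nonzero because the norm is not affine along $\mathbb RV$. Its convolution with a positive Gaussian density is everywhere positive, so $\nabla^2\psi\succ0$.

By compactness, $\nabla^2\psi\succeq cI$ for $\|g\|\le1$, uniformly in $\Sigma$. This proves the first bound when $\|g\|\le1$. For larger $g$, use monotonicity of $\nabla\psi$ along the ray through $g$. ∎

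### C.2 Separating the momentum from the iterate

Fix $\theta\in(\beta,1)$ and set

$$\epsilon_t=\theta^t+\sum_{k=0}^t\theta^k\eta_{t-k},\qquad\overline U_t=P(g_t,\Sigma(W_t)).$$

By (7) and $r_t\le C(1+t)$, we have $\epsilon_t\le C/r_t$.

**Lemma C.2.** *Let $Y$ be a Lipschitz vector field and put $Y_t=Y(W_t)$. Then*

$$\big|\mathbb E\langle Y_t,U_t-\overline U_t\rangle\big|\le C\epsilon_t\big(1+\|Y_t\|_{L^2}\big).$$

*Proof.* Put $e_t=M_{t-1}-g_t$ and $\tilde e_t=\beta e_t+(1-\beta)\xi_t$. Then $M_t=g_t+\tilde e_t$ and $e_{t+1}=\tilde e_t-(g_{t+1}-g_t)$. Since $\|g_{t+1}-g_t\|\le C\eta_t$, the sequence $e_t$ is bounded in $L^2$. Define

$$\Gamma_k(W,e)=P_k\big(\nabla f(W)+\beta^{k+1}e,\ \Sigma(W)\big)-P\big(\nabla f(W),\Sigma(W)\big).$$

Write $\mathbb E_t$ for expectation given $\xi_0,\dots,\xi_{t-1}$. Adding the covariances of independent Gaussians gives

$$\mathbb E_tU_t=\overline U_t+\Gamma_0(W_t,e_t),\qquad\mathbb E_t\Gamma_k(W_t,\tilde e_t)=\Gamma_{k+1}(W_t,e_t). \tag{11}$$

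It also gives $P(g,\Sigma)=\mathbb EP_k(g+\beta^{k+1}Z',\Sigma)$, where $Z'=s_\infty\Sigma^{1/2}Z$. Consequently, with $g=\nabla f(W)$ and $\Sigma=\Sigma(W)$,

$$\Gamma_k(W,e)=\beta^{k+1}\,\mathbb E\int_0^1\partial_XP_k\big(g+\beta^{k+1}(he+(1-h)Z'),\ \Sigma\big)[e-Z']\,dh.$$

The maps $\nabla f$ and $\Sigma^{1/2}$ are Lipschitz in $W$. Thus the norm of $\Gamma_k$ and its Lipschitz constant in $W$ are at most $C\beta^{k+1}(1+\|e\|)$. Its Lipschitz constant in $e$ is at most $C\beta^{k+1}$.

For $0\le k\le t$, let $A_k=\mathbb E\langle Y_{t-k},\Gamma_k(W_{t-k},e_{t-k})\rangle$. By (11), $A_0$ is the quantity to be bounded. Also $|A_t|\le C\beta^{t+1}$.

For $k<t$ and $s=t-k-1$, the second identity in (11) gives $A_{k+1}=\mathbb E\langle Y_s,\Gamma_k(W_s,\tilde e_s)\rangle$. The triples $(Y_s,W_s,\tilde e_s)$ and $(Y_{s+1},W_{s+1},e_{s+1})$ differ by at most $C\eta_s$. The bounds on $\Gamma_k$ and Cauchy–Schwarz therefore give

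$$|A_k-A_{k+1}|\le C\beta^{k+1}\eta_s\big(1+\|Y_s\|_{L^2}\big).$$

Finally, $\|Y_s\|\le\|Y_t\|+C(k+1)$. Summing over $k$ proves the claim. ∎

### C.3 Proof of Theorem 4.1

For $s<t$, put $\Pi_{s,t}=\prod_{j=s+1}^{t-1}(1-\varphi_j)$. Then

$$\sum_{s<t}\Pi_{s,t}\varphi_s\le1,\qquad\sum_{s<t}\Pi_{s,t}\eta_s=R_t,\qquad\sum_{s<t}\Pi_{s,t}\eta_s\epsilon_s\le C. \tag{12}$$

The first two statements follow by induction. For the third, note that

$$\epsilon_s\le\frac{\eta_s}{1-\theta}+\Big(\theta^s+\sum_{k\le s}\theta^k(\eta_{s-k}-\eta_s)\Big).$$

The bracket is summable in $s$, because $\sum_{s\ge k}(\eta_{s-k}-\eta_s)\le k\eta_0$. The first term is handled by $\eta_s^2\le\varphi_s/q$.

**Step 1: the expected loss.** Put $D_t=\mathbb E\Delta_t$ and $w_t=\mathbb E\omega(g_t)$. Smoothness gives $\|g_t\|^2\le2L\Delta_t$. Combining (8), Lemma C.1 and Lemma C.2 with $Y=\nabla f$, we obtain

$$D_{t+1}\le(1-\varphi_t)D_t-c\eta_tw_t+\varphi_t\Delta(0)+C\eta_t\epsilon_t\big(1+\sqrt{D_t}\big).$$

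Unrolling this inequality and using (12) gives

$$D_t+c\sum_{s<t}\Pi_{s,t}\eta_sw_s\le C\Big(1+\max_{s<t}\sqrt{D_s}\Big).$$

Hence $D_t$ is bounded, and so is $\sum_{s<t}\Pi_{s,t}\eta_sw_s$.

**Step 2: the weight norm.** Put $X_t=\mathbb E\|W_t\|^2$. Apply Lemma C.2 with $Y(W)=W$. Since $\|W_t\|\le Cr_t$ and $\epsilon_tr_t\le C$, Lemma C.1 gives $|\mathbb E\langle W_t,U_t\rangle|\le C\sqrt{X_tw_t}+C$. Therefore

$$X_{t+1}\le(1-\varphi_t)X_t+C\eta_t\sqrt{X_tw_t}+C\eta_t.$$

By Cauchy–Schwarz, (12) and Step 1, $\sum_{s<t}\Pi_{s,t}\eta_s\sqrt{w_s}\le C\sqrt{R_t}$. Unrolling yields

$$X_t\le Cr_t+C\sqrt{r_t}\,\max_{s<t}\sqrt{X_s}.$$

Since $r_t$ is increasing, this implies $X_t\le Cr_t$.

**Step 3: convergence.** Set $Q_t=cr_t\omega(g_t)$ and fix $\delta,A,B>0$. For large $t$, the event $Q_t\le A$ implies $\sqrt{r_t}\,\|g_t\|\le\sqrt{A/c}$. If in addition $\|W_t\|\le B\sqrt{r_t}$, Lemma B.1 with $\rho=\sqrt{r_t}$ gives $\Delta_t<\delta$. By Step 2 and Markov's inequality,

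$$\limsup_t\mathbb P(\Delta_t\ge\delta,\ Q_t\le A)\le C/B^2.$$

Letting $B\to\infty$ verifies condition (i) of Lemma B.2.

The field $Y=\chi'(\Delta)\nabla f$ is bounded and Lipschitz, because $\|\nabla f\|^2\le2L\Delta$. Lemmas C.1 and C.2 give

$$\mathbb E\langle Y_t,U_t\rangle\ge\frac{\mathbb E[\chi'(\Delta_t)Q_t]-C}{r_t}.$$

Substituting this into (10) verifies condition (ii). Lemma B.2 now shows that $f(W_t)\to\inf f$ in probability. ∎
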